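\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Toe}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf\large A Geometric Mean Threshold for Approximate Factor Models\\ with Strongly Correlated Idiosyncratic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate factor models whose idiosyncratic component follows a vector autoregression with an unknown transition matrix. This matrix has bounded operator norm but may be dense and may have unit roots, so the idiosyncratic covariance can have many eigenvalues larger than those of the factors. We determine how strong a factor must be for it to be found. With $T$ periods and $p=O(T)$ series, the threshold is the geometric mean of the $T$ largest eigenvalues of the panel's covariance matrix, each floored at the noise level. Above the threshold, a closed-form estimator recovers the number of factors and the loading space, without sparsity or stationarity. A polylogarithmic factor below it, no test can distinguish one factor from none, and this holds for every eigenvalue profile with sum at most $T^2$. For series with average variance $V\le T$, the threshold is $V^{p/T}$ when $p\le T$ and $Vp/T$ when $p>T$, up to logarithms. We also show that, with bounded average variance, the common shocks of the lag-adjusted model can be estimated at the minimax rate $T^{-1/2}+p^{-1}$.
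\end{abstract}

\section{Introduction.}

Factor models summarize a large panel of time series by a few common driving forces. In the approximate factor model of Chamberlain and Rothschild (1983), a $p$-dimensional process is written as
\begin{equation}\label{eq:afm}
X_t=\Lambda f_t+u_t,
\end{equation}
where $f_t$ is a $K$-dimensional latent factor and $u_t$ is the idiosyncratic component. The two parts are told apart by their eigenvalues: those of the common component must dominate the largest one of $u_t$. This requirement underlies the theory for strong factors (Bai and Ng, 2002; Bai, 2003), for weak factors (Onatski, 2012; Bai and Ng, 2023; Fan, Yan and Zheng, 2024) and, in the frequency domain, for dynamic factors (Forni et al., 2000).

The requirement can fail once idiosyncratic shocks propagate through the panel, as in
\begin{equation}\label{eq:var}
u_t=Bu_{t-1}+\epsilon_t.
\end{equation}
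Persistent errors produce spurious factors (Onatski and Wang, 2021), and so do chains of links (Chudik and Pesaran, 2011; Mlikota, 2026). For example, consider the \emph{cascade}
\begin{equation}\label{eq:cascade}
Z^1_t=\epsilon^1_t,\qquad Z^{j+1}_t=\sqrt2\,Z^j_{t-1}+\epsilon^{j+1}_t,\quad j<J,
\end{equation}
with $J=\lfloor\log_2p\rfloor$. Complete the panel with white noise and rotate it. The average variance is bounded and there is no common shock, yet the covariance has eigenvalues of order $p,p/2,p/4,\dots$.

Existing remedies restrict the propagation. Foerster, Sarte and Watson (2011) filter it out with a measured input--output matrix. Stock and Watson (2005) take $B$ diagonal, and Gao and Tsay (2022) allow diverging idiosyncratic eigenvalues when $u_t$ is white noise. Lin and Michailidis (2019), whose work is our starting point, let $B$ be unknown and weakly sparse, and estimate it jointly with the factors by a convex program. Their bound requires $T\gtrsim p$ and a box constraint, and it grows with the largest eigenvalue of the spectral density of $X_t$. They note that a large $p$ helps in estimating the factors but hurts in estimating $B$. Later work sharpens the rates while keeping sparsity and stability (Krampe and Margaritella, 2021; Miao, Phillips and Su, 2023; Barigozzi, Cho and Owens, 2024).

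We ask when the factors can be found if $B$ is known only to have bounded operator norm, so that it may not be estimable at all. Let $\theta$ be the variance of the unpredictable part of the weakest factor, in units of the variance of $\epsilon_t$. Let $\mu_1\ge\mu_2\ge\cdots\ge1$ bound the eigenvalues of the covariance of the panel, with $\mu_j=1$ for $j>p$. For $p=O(T)$ the critical value of $\theta$ is, up to logarithms,
\[
(\mu_1\mu_2\cdots\mu_T)^{1/T}.
\]
Thus the largest idiosyncratic eigenvalue is replaced by a geometric mean. As many as $T/\log T$ idiosyncratic eigenvalues of polynomial size change the threshold only by a constant. On the other hand, when all series are persistent, the aspect ratio $p/T$ enters the threshold as an exponent. The upper bound (Theorems~\ref{thm:path} and~\ref{thm:upper}) allows nonstationary and endogenous factors. The lower bound (Theorem~\ref{thm:lower}) holds already for stationary Gaussian models with exogenous factors. To our knowledge neither bound was known. Theorem~\ref{thm:shock} treats the common shocks.

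Several ingredients have earlier sources. Regressing on lags before extracting components goes back to Stock and Watson (2005), Amengual and Watson (2007) and Bai and Ng (2007), who assume weakly correlated errors. Our preconditioner resembles the spectral transformations of \'Cevid, B\"uhlmann and Meinshausen (2020). Log-determinants control adaptive regressions in Lai and Wei (1982), and we use the sequential form of the ridge loss (Zhdanov and Kalnishkan, 2013). Bounding a smallest singular value by averaging over directions is in the spirit of Mourtada (2022). The lower bound combines standard arguments for spiked models (Cai, Ma and Wu, 2015) with a new construction, which we analyze using the inequalities of Bandeira et al.\ (2023, 2024).

Section~\ref{sec:model} presents the model and the estimator, Section~\ref{sec:theory} the results, and Section~\ref{sec:disc} their limits. The proofs are in the appendices.

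\medskip\noindent{\em Notation.} We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $\sigma_j(A)$ and $\lambda_j(A)$ for singular values and eigenvalues in decreasing order, and $\preceq$ for the semidefinite order. Unless called universal, the positive constants $c,C,T_0$ may depend on the quantities $b$ and $d$ introduced below, and on nothing else.

\section{Problem Formulation and Estimation.}\label{sec:model}

Fix an integer $d\ge2$ and a number $b\ge1$. We observe $X_{1-d},\dots,X_T$, where $T\ge2d^2$, and put $T'=T+d$. The data satisfy
\begin{equation}\label{eq:model}
X_t-BX_{t-1}=\Lambda f_t-\bar B\Lambda f_{t-1}+\epsilon_t,\qquad 2-d\le t\le T,\qquad \|B\|,\|\bar B\|\le b.
\end{equation}
The choice $\bar B=B$ gives the approximate factor model \eqref{eq:afm}--\eqref{eq:var}. The choice $\bar B=0$ gives the lag-adjusted model $X_t=\Lambda f_t+BX_{t-1}+\epsilon_t$. The loading matrix has full column rank $K<d$, and $K=0$ is allowed. We normalize $\Lambda^\top\Lambda=I_K$, so that the scale is carried by $f_t$. The targets are $K$ and the projection $\Pi=\Lambda\Lambda^\top$.

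Let $\mathcal F_t=\sigma(X_s,f_s:s\le t)$. We say that the factors have \emph{strength} $\theta$ if, for every unit $v\in\R^K$ and $1\le t\le T$,
\begin{equation}\label{eq:strength}
\text{the conditional law of $v^\top f_t$ given $\mathcal F_{t-1}$ has a density bounded by } \frac1{2\sqrt\theta}.
\end{equation}
This holds when the innovation of $f_t$ is Gaussian with covariance at least $\theta I_K$. Pervasive factors have $\theta\asymp p$. The predictable part of $f_t$ is unrestricted, and it may depend on past values of the panel.

Let $\X$ and $\mathbf E$ stack all the $X_t$ and all the $\epsilon_t$ in their rows. For $0\le i\le d$, let $\X_i\in\R^{T\times p}$ have rows $X_{t-i}^\top$, $t=1,\dots,T$, and define $\mathbf E_i$ likewise for $i<d$. The matrix of lags is $\W=[\X_1,\dots,\X_d]$. The tuning parameter $\tau>0$ is meant to bound $\|\mathbf E\|$.

Equation \eqref{eq:model} has up to $2K$ static factors. The next lemma shows that extra lags remove the surplus ones, whatever the dynamics of $f_t$.

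\begin{lemma}[Reduction to $K$ static factors]\label{lem:rep}
Let $\mathbf F\in\R^{T\times K}$ have rows $F_t^\top$, where $F_t=f_t-\Lambda^\top\bar B\Lambda f_{t-1}$. If $\|\mathbf E\|\le\tau$, there are matrices $\tilde B$ and $\tilde{\mathbf E}$ such that
\[
\X_0=\mathbf F\Lambda^\top+\W\tilde B^\top+\tilde{\mathbf E},\qquad \big\|[\tilde B,\ \tilde{\mathbf E}^\top/\tau]\big\|\le\beta:=3d(2b)^d .
\]
\end{lemma}

\subsection{Estimation through an exactly solvable rank program.}

Lemma~\ref{lem:rep} suggests looking for the smallest number of factors compatible with the data:
\begin{equation}\label{eq:prog}
\min_{\Theta,A,\mathbf R}\ \operatorname{rank}(\Theta)\quad\text{subject to}\quad \X_0=\Theta+\W A^\top+\mathbf R,\quad \big\|[A,\ \mathbf R^\top/\tau]\big\|\le\beta .
\end{equation}
This program is not convex, but it needs no relaxation.

\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
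\item Compute $\mathbf S=\W\W^\top+\tau^2I_T$ and $\mathbf H=\mathbf S^{-1/2}\X_0$.
\item Let $\widehat K$ be the number of singular values of $\mathbf H$ that exceed $\beta$.
\item Let $\widehat\Pi$ project onto the corresponding right singular vectors, and set $\widehat\Theta=\X_0\widehat\Pi$.
\end{enumerate}

\begin{proposition}\label{prop:prog}
The value of \eqref{eq:prog} is $\widehat K$, and it is attained at $\widehat\Theta$.
\end{proposition}

\section{Theoretical Properties.}\label{sec:theory}

Section~\ref{sec:path} bounds the error by a quantity computed from the sample, and Section~\ref{sec:pop} expresses this quantity through the population spectrum. Section~\ref{sec:lower} gives matching lower bounds. Section~\ref{sec:shock} turns to the common shocks. Note that $\|\widehat\Pi-\Pi\|\le1$, with equality whenever $\widehat K\ne K$. A bound on this loss therefore also controls the estimated number of factors.

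\subsection{Statistical Error Bounds in Terms of the Sample.}\label{sec:path}

The key quantity is the geometric mean of the regularized sample eigenvalues,
\[
\widehat\G=\det(\mathbf S/T)^{1/T}.
\]
The lags depend on past factors, so the preconditioner $\mathbf S^{-1/2}$ could remove the factors along with the errors. The next lemma limits this effect.

\begin{lemma}[Determinantal lower bound]\label{lem:det}
Let $1\le K\le T/2$, assume \eqref{eq:strength}, and put $\mathbf M=\mathbf S^{-1/2}\mathbf F$. With probability at least $1-e^{-T}$,
\[
\sigma_K(\mathbf M)+3e^{-T/K}\sigma_1(\mathbf M)\ \ge\ c_0\big(\theta/\widehat\G\big)^{1/2},\qquad c_0=1/(4e^4).
\]
\end{lemma}

Define the event $\mathcal E=\{\|\mathbf E\|\le\tau,\ \|\X\|\le\tau e^{T/d^2}\}$. Its second condition only excludes data of exponential size.

\begin{theorem}[Error bound in terms of the sample]\label{thm:path}
Assume \eqref{eq:model}.
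\begin{enumerate}
\item[(i)] If $\|\mathbf E\|\le\tau$, then $\widehat K\le K$. If moreover $\widehat K=K\ge1$, then $\|\widehat\Pi-\Pi\|\le\beta/\sigma_K(\mathbf H)$.
\item[(ii)] Assume also \eqref{eq:strength}. On $\mathcal E$, outside an event of probability at most $e^{-T}$,
\[
\|\widehat\Pi-\Pi\|^2\le C\beta^2\,\widehat\G/\theta,
\]
where $C$ is universal.
\end{enumerate}
\end{theorem}

By part (i), propagation never inflates the number of factors, however strong the correlation it creates. The errors enter only through $\|\mathbf E\|\le\tau$, so they may themselves be weakly correlated over time and across series. When $\bar B=0$, Lemma~\ref{lem:rep} is not needed. The same proof then works with one lag, $\beta=(1+b^2)^{1/2}$ and any $K\le T/2$, with $e^{T/K}$ in place of $e^{T/d^2}$.

\subsection{Error Bounds in Terms of the Population Spectrum.}\label{sec:pop}

From now on the $\epsilon_t$ are i.i.d.\ $N(0,\Sigma_\epsilon)$ with unknown $\Sigma_\epsilon\preceq I_p$, and $\tau=\sqrt p+2\sqrt{T'}$. Let
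\[
\Gamma=\frac1{T'}\sum_{t=1-d}^T\E X_tX_t^\top .
\]
A \emph{profile} is a sequence $\mu_1\ge\mu_2\ge\cdots\ge1$ with $\mu_j=1$ for $j>p$. A model \emph{has profile $\mu$} if $\lambda_j(\Gamma)\le\mu_j$ for all $j\le p$. Set
\[
\G=\prod_{j=1}^T(\mu_j+r)^{1/T},\qquad r=\frac1T\sum_{T<j\le p}\mu_j,\qquad \G_0=\prod_{j=1}^T\mu_j^{1/T}.
\]
Since $r\le(p/T-1)_+\,\mu_T$, we have $\G_0\le\G\le\max(1,p/T)\,\G_0$.

\begin{lemma}[From the sample to the population]\label{lem:pop}
If the model has profile $\mu$, then $\E[\widehat\G\,1_{\mathcal E}]\le C\G$.
\end{lemma}

In particular, using $d$ lags costs only a constant factor, and not a factor $d$ in the exponent.

\begin{theorem}[Upper bound]\label{thm:upper}
Under \eqref{eq:model} and \eqref{eq:strength}, if the model has profile $\mu$, then
\[
\PP(\widehat K\ne K)\ \le\ \E\|\widehat\Pi-\Pi\|^2\ \le\ C\,\frac{\G}{\theta}+2e^{-T/2}+2T\mu_1e^{-2T/d^2}.
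\]
\end{theorem}

\begin{remark}\label{rem:V}
Suppose $\tr\Gamma\le Vp$ with $V\ge1$, and take $\mu_j=\max\{\lambda_j(\Gamma),1\}$. The inequality of arithmetic and geometric means gives $\G\le(V+1)^{p/T}$ for $p\le T$, and $\G\le(V+1)p/T$ for $p>T$. For bounded $V$, pervasive factors and $\log p=o(T)$, the risk is therefore $O(1/p+1/T)$. This holds with no eigengap, and for $p$ far larger than $T$.
\end{remark}

\begin{remark}
When $\bar B=0$, part of $BX_{t-1}$ can be moved into $\Lambda f_t$, so the hyperplane formed by the $\Lambda f_t$ is not identified. Normalizing $\Lambda^\top B=0$ selects the version $\Theta^\star=(\X_0-\mathbf E_0)\Pi$. Since $\widehat\Theta-\Theta^\star=\X_0(\widehat\Pi-\Pi)+\mathbf E_0\Pi$, on $\mathcal E$ we have
\[
\|\widehat\Theta-\Theta^\star\|_F^2\le4K\|\X_0\|^2\|\widehat\Pi-\Pi\|^2+2K\tau^2 .
\]
In the pervasive case of Remark~\ref{rem:V}, the mean squared error per entry is $O_P(1/p+1/T)$. This is the classical rate under weak correlation (Bai, 2003).
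\end{remark}

\subsection{Lower Bounds.}\label{sec:lower}

The geometric mean cannot be replaced by a substantially smaller function of the spectrum.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $b\ge\sqrt2$ and $T\ge T_0$. Consider either of the following classes of models.
\begin{enumerate}
\item[(a)] The models with a given profile $\mu$, where $\mu_1+\dots+\mu_T\le T^2$ and $\theta_0:=\G_0/(\log T)^{21}\ge1$.
\item[(b)] The models with $\tr\Gamma\le Vp$, where $V\ge2$ and $p\ge C_0T\log(2+Vp/T)$ for a universal $C_0$. Here $\theta_0:=Vp/T$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(i)] Let $\theta\le\theta_0$. For every test of $K=0$ against $K=1$ with strength $\theta$, the two worst-case error probabilities have sum at least $1-C\theta/\theta_0-C/T$.
\item[(ii)] Let $\theta\ge\theta_0$. In (a), enlarge $\mu_1$ to $\mu_1\theta/\theta_0$; in (b), assume $\theta\le Vp/4$. Every estimator $\widetilde\Pi$ has $\sup\E\|\widetilde\Pi-\Pi\|^2\ge c\,\theta_0/\theta$ over models with $K=1$ and strength $\theta$.
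\end{enumerate}
Both claims hold already for stationary Gaussian models with $\Sigma_\epsilon=I_p$ and $B\Lambda=0$, whose factor is a finite-order autoregression independent of $\epsilon$. In (b) the factor is i.i.d.
\end{theorem}

Because $B\Lambda=0$, these models are both of the form \eqref{eq:afm}--\eqref{eq:var} and lag-adjusted. Also, a factor of strength one can always be absorbed into $\Sigma_\epsilon$: white noise with covariance $I_p$ is a one-factor model with $\Sigma_\epsilon=I_p-\Pi$. Hence, for $p=O(T)$ and every profile with $\mu_1+\dots+\mu_T\le T^2$, the detection threshold lies between constant multiples of $\max\{1,\G_0/(\log T)^{21}\}$ and $\G_0$.

The mechanism behind (a) is as follows. Two series can form a damped oscillator, and about $T/2$ oscillators can cover all the frequencies that a sample of length $T$ resolves. We give the $k$th oscillator a variance close to $\mu_{2k}$. An unknown linear combination of the oscillators then resembles a process whose spectral density traces out the profile. By the Kolmogorov--Szeg\H{o} formula, a factor with this spectral density has innovation variance close to $\G_0$. Such a factor can hide behind the oscillators.

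\begin{corollary}[Phase diagram]\label{cor:phase}
Let $b\ge\sqrt2$, $T\to\infty$, $\log p=o(T)$ and $2\le V\le T$. Consider the models with $\tr\Gamma\le Vp$, and put
\[
\theta_*=V^{p/T}\quad\text{if }p\le T,\qquad \theta_*=Vp/T\quad\text{if }p>T.
\]
If $\theta/\theta_*\to\infty$, then $\widehat K$ and $\widehat\Pi$ are uniformly consistent. If $1\le\theta=o(\theta_*/(\log T)^{22})$, no test of $K=0$ against $K=1$ is asymptotically better than a coin toss.
\end{corollary}

For example, let $p/T\to\gamma\in(0,\infty)$, $V=T^\nu$ with $0<\nu\le1$, and $\theta=T^\alpha$. The phase boundary is then exactly
\[
\alpha=\nu\min(\gamma,1).
\]
For series as variable as random walks ($\nu=1$), pervasive factors can be found whenever $\gamma<1$. When $\gamma\ge1$, no factor with $\alpha<1$ can be found uniformly over the class.

\subsection{Recovery of the Common Shocks.}\label{sec:shock}

In the lag-adjusted model, the innovation of the factor is unchanged when part of $BX_{t-1}$ is moved into $\Lambda f_t$. It is therefore a natural target. Let $\bar B=0$, and suppose that
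\begin{equation}\label{eq:fvar}
f_t=\sum_{i=1}^{d-1}\Phi_if_{t-i}+\eta_t,\qquad \sum_i\|\Phi_i\|\le b,\qquad \E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \E[\|\eta_t\|^2\mid\mathcal F_{t-1}]\le Vp .
\end{equation}
Let $\Psi\in\R^{T\times p}$ have rows $(\Lambda\eta_t)^\top$. Define $\widehat\Psi$ as the best rank-$K$ approximation of the ridge residual $\lambda(\W\W^\top+\lambda I)^{-1}\X_0$, with $\lambda=Vp\sqrt T$.

\begin{theorem}[Minimax rate for the common shocks]\label{thm:shock}
Assume $\bar B=0$, \eqref{eq:fvar} and $\tr\Gamma\le Vp$ with $V\ge1$. Then
\[
\frac1{pT}\,\E\|\widehat\Psi-\Psi\|_F^2\le CK\Big(\frac V{\sqrt T}+\frac1p\Big).
\]
Conversely, if $K=1$, $V\ge4$, $b\ge\sqrt2$ and $T\ge T_0$, every estimator has worst-case risk at least $c\,(T^{-1/2}+p^{-1})$ in this loss.
\end{theorem}

Common shocks can thus be separated from propagated idiosyncratic shocks, for any size of panel, without knowing the network. With bounded average variance, the price is that $T^{-1}$ becomes $T^{-1/2}$.

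\section{Discussion.}\label{sec:disc}

Factor analysis under strongly correlated errors requires neither an eigengap nor a sparse transition matrix. What it requires is that the factor innovations exceed a geometric mean of the spectrum, and one singular value decomposition then suffices.

The results have limits. Theorem~\ref{thm:lower}(a) leaves a polylogarithmic gap, which we have not tried to optimize, and it does not cover profiles with $\mu_1+\dots+\mu_T>T^2$. Its least favorable factor is serially correlated, and we do not know the threshold for i.i.d.\ factors when $p<T$. Algorithm~1 needs upper bounds on $K$, on $\|B\|$ and on the noise level. The cutoff $\beta$ is conservative, and its calibration in finite samples remains to be studied.

\section*{References}
{\small\setlength{\parindent}{0pt}
Amengual, D. and Watson, M. W. (2007). Consistent estimation of the number of dynamic factors in a large $N$ and $T$ panel. {\em J. Bus. Econom. Statist.} 25.

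Bai, J. (2003). Inferential theory for factor models of large dimensions. {\em Econometrica} 71.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. {\em Econometrica} 70.

Bai, J. and Ng, S. (2007). Determining the number of primitive shocks in factor models. {\em J. Bus. Econom. Statist.} 25.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. {\em J. Econometrics} 235.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. {\em Invent. Math.} 234.

Bandeira, A. S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Barigozzi, M., Cho, H. and Owens, D. (2024). FNETS: factor-adjusted network estimation and forecasting for high-dimensional time series. {\em J. Bus. Econom. Statist.} 42.

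Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. {\em Probab. Theory Related Fields} 161.

\'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. {\em J. Mach. Learn. Res.} 21.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. {\em Econometrica} 51.

Chudik, A. and Pesaran, M. H. (2011). Infinite-dimensional VARs and factor models. {\em J. Econometrics} 163.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol. I.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Foerster, A. T., Sarte, P.-D. G. and Watson, M. W. (2011). Sectoral versus aggregate shocks: a structural factor analysis of industrial production. {\em J. Polit. Econ.} 119.

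Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. {\em Rev. Econ. Stat.} 82.

Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. {\em J. Amer. Statist. Assoc.} 117.

Krampe, J. and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\em Ann. Statist.} 10.

Lin, J. and Michailidis, G. (2019). Approximate factor models with strongly correlated idiosyncratic errors. arXiv:1912.04123.

Miao, K., Phillips, P. C. B. and Su, L. (2023). High-dimensional VARs with common factors. {\em J. Econometrics} 233.

Mlikota, M. (2026). Factors as transmission patterns. arXiv:2612.03805.

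Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. {\em Ann. Statist.} 50.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. {\em J. Econometrics} 168.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. {\em Econometrica} 89.

Stock, J. H. and Watson, M. W. (2005). Implications of dynamic factor models for VAR analysis. NBER Working Paper 11467.

Zhdanov, F. and Kalnishkan, Y. (2013). An identity for kernel ridge regression. {\em Theoret. Comput. Sci.} 473.
\par}

\appendix

\section{Proofs for Statistical Error Bounds.}

We use the following fact throughout (Davidson and Szarek, 2001). The singular values of an $m\times n$ standard Gaussian matrix with $m\ge n$ lie between $\sqrt m-\sqrt n-t$ and $\sqrt m+\sqrt n+t$, and each of the two bounds fails with probability at most $e^{-t^2/2}$.

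\begin{proof}[Proof of Proposition~\ref{prop:prog}]
The matrix $\mathbf U=\mathbf S^{-1/2}[\W,\tau I]$ satisfies $\mathbf U\mathbf U^\top=I$. The equality constraint reads
\[
\mathbf H=\mathbf S^{-1/2}\Theta+\mathbf U[A,\ \mathbf R^\top/\tau]^\top .
\]
Every $\mathbf N\in\R^{T\times p}$ equals $\mathbf U(\mathbf U^\top\mathbf N)$, and $\|\mathbf U^\top\mathbf N\|=\|\mathbf N\|$. So $\Theta$ is feasible if and only if $\|\mathbf H-\mathbf S^{-1/2}\Theta\|\le\beta$. By the Eckart--Young theorem, the least feasible rank is $\widehat K$, attained at $\mathbf S^{1/2}\mathbf H\widehat\Pi=\widehat\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
If $\|\mathbf E\|\le\tau$, Lemma~\ref{lem:rep} and the previous proof give
\[
\mathbf H=\mathbf M\Lambda^\top+\mathbf N,\qquad \|\mathbf N\|\le\beta .
\]
Hence $\widehat K\le K$ and $\|\mathbf H(I-\Pi)\|\le\beta$. If $\widehat K=K\ge1$, then
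\[
\sigma_K(\mathbf H)\,\|\widehat\Pi(I-\Pi)\|\le\|\mathbf H(I-\Pi)\|\le\beta .
\]
For projections of equal rank, $\|\widehat\Pi(I-\Pi)\|=\|\widehat\Pi-\Pi\|$. This proves (i), and also (ii) for $K=0$.

Let $K\ge1$. On $\mathcal E$ we have $\sigma_1(\mathbf M)\le\|\mathbf H\|+\beta\le e^{T/K}+\beta$. Put $x=c_0(\theta/\widehat\G)^{1/2}$. On the event of Lemma~\ref{lem:det},
\[
\sigma_K(\mathbf H)\ge\sigma_K(\mathbf M)-\beta\ge x-5\beta .
\]
If $x\ge10\beta$, then $\sigma_K(\mathbf H)\ge x/2>\beta$. So $\widehat K=K$, and (i) gives $\|\widehat\Pi-\Pi\|\le2\beta/x$. Otherwise $\|\widehat\Pi-\Pi\|\le1\le10\beta/x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\PP(\|\mathbf E\|>\tau)\le e^{-T/2}$. Since $\E\|\X\|_F^2\le T'p\mu_1$ and $\tau^2\ge p$, Markov's inequality gives $\PP(\|\X\|>\tau e^{T/d^2})\le2T\mu_1e^{-2T/d^2}$. Now take expectations in Theorem~\ref{thm:path}(ii) and apply Lemma~\ref{lem:pop}.
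\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:shock}]
Put $A_i=\Lambda\Phi_i\Lambda^\top$, and substitute $\Lambda f_{t-i}=X_{t-i}-BX_{t-i-1}-\epsilon_{t-i}$ into \eqref{eq:fvar}. This gives
\[
X_t=\Lambda\eta_t+BX_{t-1}+\sum_iA_i(X_{t-i}-BX_{t-i-1})+\epsilon_t-\sum_iA_i\epsilon_{t-i}.
\]
Thus $\X_0=\Psi+\W\tilde B^\top+\tilde{\mathbf E}$, with $\|\tilde B\|\le C$ and $\E\|\tilde{\mathbf E}\|^2\le C(p+T)$. For $R=\lambda(\W\W^\top+\lambda I)^{-1}$,
\[
R\X_0-\Psi=-\W(\W^\top\W+\lambda I)^{-1}\W^\top\Psi+R\W\tilde B^\top+R\tilde{\mathbf E}.
\]
Here $\|\W(\W^\top\W+\lambda I)^{-1}\|\le1/(2\sqrt\lambda)$, $\|R\W\|\le\sqrt\lambda/2$ and $\|R\|\le1$. The matrix $\W^\top\Psi$ is a sum of martingale differences, so
\[
\E\|\W^\top\Psi\|_F^2\le Vp\,\E\|\W\|_F^2\le2dT(Vp)^2 .
\]
With $\lambda=Vp\sqrt T$ we get $\E\|R\X_0-\Psi\|^2\le C(Vp\sqrt T+T)$. Finally, $\widehat\Psi-\Psi$ has rank at most $2K$ and operator norm at most $2\|R\X_0-\Psi\|$.
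\end{proof}

\section{Proofs for Lower Bounds.}

Write $\ell=\log T$, and take $T$ large. For an even $2\pi$-periodic function $h$, let $\Toe(h)$ be the $T'\times T'$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^\pi h(\omega)e^{i(t-s)\omega}d\omega$. This map is linear and preserves order. We scale spectral densities so that a process with density $h$ has covariance matrix $\Toe(h)$. We need two lemmas, which are proved in Appendix~\ref{app:lem}.

\begin{lemma}[Hiding a factor]\label{lem:hide}
Let $\Xi\in\R^{T'\times n}$, $20\le n\le T$, have i.i.d.\ $N(0,\Sigma)$ columns, with $\Sigma\succ0$. Let $\mathbf f\sim N(0,C_f)$ be independent of $\Xi$, with $C_f\preceq\kappa\Sigma$. Denote by $Q_0$ the law of $\Xi$, and by $Q_v$ the law of $\Xi+\mathbf fv^\top$.
\begin{enumerate}
\item[(i)] The average of $Q_v$ over $v\in\{\pm n^{-1/2}\}^n$ is within total variation $2\kappa\sqrt{T'/n}$ of $Q_0$.
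\item[(ii)] There is a prior on unit vectors $v$, depending only on $n,T',\kappa$, under which every estimator of $vv^\top$ has squared operator norm error at least $c\min\{1,n/(\kappa T')\}$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

For the second lemma, let $g$ be even and $2\pi$-periodic, with $1\le g\le T/\ell^{12}$ and with $\log g$ Lipschitz with constant $\ell^2$. Put
\[
N=\lceil(1+1/\ell)T/2\rceil,\qquad \omega_k=\pi(k-\tfrac12)/N,\qquad g_k=g(\omega_k),\qquad \rho_k=1-1/(2g_k),
\]
for $1\le k\le N$. Call $k$ \emph{active} if $g_k>1$. For each active $k$, take an independent stationary bivariate oscillator
\[
Z^k_t=\rho_k\,\mathrm{Rot}(\omega_k)Z^k_{t-1}+\epsilon^k_t,\qquad \epsilon_t^k\sim N(0,I_2),
\]
where $\mathrm{Rot}(\omega)$ is the rotation by $\omega$. Its covariance is $\nu_kI_2$, with $\nu_k=(1-\rho_k^2)^{-1}\le g_k+1$.

\begin{lemma}[Oscillators dominate a spectrum]\label{lem:osc}
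Suppose that between $1$ and $T/2$ indices are active. Let $\mathbf Z$ stack $T'$ consecutive values of all the oscillators in its rows. With probability at least $1-1/T$,
\[
I+\mathbf Z\mathbf Z^\top/(2N)\ \succeq\ c\,\ell^{-8}\,\Toe(g).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The proof has three parts: a reduction common to both classes, and a construction for each.

\paragraph{Part (i): reduction.} The panel has three blocks. The first is an autonomous stationary autoregression $Z_t$, with a subvector $Z_t^\circ$ of dimension $m\le4T'$. The second consists of $n\le T$ series
\[
R_t=GZ^\circ_{t-1}+vf_t+\epsilon^R_t .
\]
The third is white noise. The factor $f$ is stationary, Gaussian and independent of all errors, with innovation variance $\theta$. It therefore has strength $\theta$. Under the null hypothesis it is absent. No series depends on the past of $R_t$, so $B\Lambda=0$.

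Give $G$ i.i.d.\ $N(0,1/(16T'))$ entries. Then $\|G\|\le1$ with probability at least $1-e^{-T/2}$. We will check that the model belongs to the class whenever $\|G\|\le1$. Conditioning the prior on this event changes all probabilities by at most $e^{-T/2}$.

Reveal the whole path of $Z$, which can only help the statistician. Let $\mathbf Z$ have rows $(Z^\circ_{t-1})^\top$, $1-d\le t\le T$. After integrating out $G$, the second block has law $Q_0$ or $Q_v$, with
\[
\Sigma=I+\mathbf Z\mathbf Z^\top/(16T').
\]
By Lemma~\ref{lem:hide}, both claims follow once we show that
\begin{equation}\label{eq:goal}
C_f\preceq\kappa\Sigma\ \text{ with probability at least }1-1/T,\qquad\text{where }\ \kappa=C\,\frac n{T'}\,\frac\theta{\theta_0}.
\end{equation}

\paragraph{Part (ii): class (a).} Let $\phi(x)=\log\min\{\mu_{\lceil Tx\rceil},T\}$ on $(0,1]$, and $\phi(x)=0$ for $x>1$. Since $\log(\mu_j/T)\le\mu_j/T$, we have $\int_0^1\phi\ge\log\G_0-1$. Define
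\[
\psi(x)=\Big(\ell\int_{x+4/\ell}^{x+5/\ell}\phi(y)\,dy-12\log\ell\Big)_+,\qquad g(\omega)=e^{\psi(|\omega|/\pi)}\quad(|\omega|\le\pi).
\]
The function $\phi$ is nonincreasing with values in $[0,\ell]$. So $\psi$ is nonincreasing and $\ell^2$-Lipschitz, and
\begin{equation}\label{eq:psi}
\psi(x)\le\big(\phi(x+4/\ell)-12\log\ell\big)_+,\qquad \int_0^1\psi\ge\log\G_0-6-12\log\ell\ge1 .
\end{equation}
Hence $g$ meets the conditions stated before Lemma~\ref{lem:osc}, and the active indices form a nonempty initial segment. Let $Z_t=Z_t^\circ$ consist of the oscillators, and take $n=\lfloor T/\ell\rfloor$.

For $x_k=\omega_k/\pi$ we have $n+2k\le T(x_k+4/\ell)$. So \eqref{eq:psi} gives, for active $k$,
\begin{equation}\label{eq:slots}
n+2k\le\min(p,T),\qquad \ell^{12}g_k\le\mu_{n+2k},\qquad \ell^{12}g(0)\le\mu_n .
\end{equation}
In particular the first two blocks fit in the panel, and at most $T/2$ indices are active.

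To define the factor, choose an even trigonometric polynomial $h$ with $1/g\le h\le2/g$. By the Fej\'er--Riesz theorem, $h(\omega)=h_0|a(e^{i\omega})|^2$. Here $a$ is a real polynomial with $a(0)=1$ and no zeros in the closed unit disc, and $\log h_0$ is the mean of $\log h$. Let $f$ be the autoregression with lag polynomial $a$ and innovation variance $\theta$. Its spectral density is
\begin{equation}\label{eq:gf}
\theta h_0/h\ \le\ 2\theta g\,e^{-\int_0^1\psi}\ \le\ C\ell^{-9}(\theta/\theta_0)\,g .
\end{equation}
Since $T'\le2N$, Lemma~\ref{lem:osc} gives $\Sigma\succeq c\ell^{-8}\Toe(g)$ with probability at least $1-1/T$. Together with \eqref{eq:gf}, this gives $C_f\preceq C\ell^{-1}(\theta/\theta_0)\Sigma$, which is \eqref{eq:goal}.

It remains to check the class when $\|G\|\le1$. The matrix $B$ has spectral radius below one, and $\|B\|^2\le\|G\|^2+1\le2$. Deleting the rows and columns of $R_t$ from $\Gamma$ leaves the diagonal matrix with entries $\nu_1,\nu_1,\nu_2,\nu_2,\dots,1,\dots,1$. By interlacing and \eqref{eq:slots}, $\lambda_j(\Gamma)\le\mu_j$ for $j>n$. Without the factor, $\|\Gamma\|\le2\nu_1+1\le5g(0)$. By \eqref{eq:gf}, the factor adds a rank-one matrix of norm at most $(\theta/\theta_0)g(0)$. So \eqref{eq:slots} gives $\lambda_j(\Gamma)\le\mu_n$ for $2\le j\le n$, and $\lambda_1(\Gamma)\le\mu_1\max(1,\theta/\theta_0)$.

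\paragraph{Part (iii): class (b).} Take $m=4T'$ and $n=T$. Let $Z_t$ be the cascade \eqref{eq:cascade} with layers in $\R^m$, where $J$ is the largest integer with $2^J\le Vp/(16m)$. For $C_0$ large, $J\ge1$ and $mJ+n\le p$. Let $Z_t^\circ=Z_t^J$, and let the $f_t$ be i.i.d.\ $N(0,\theta)$.

Since $Z^J_t=\sum_{i<J}2^{i/2}\epsilon^{J-i}_{t-i}$, the entries of $\mathbf Z$ are i.i.d.\ $N(0,\nu)$, with $\nu=2^J-1\ge Vp/(64m)$. With probability at least $1-e^{-T/8}$, we have $\mathbf Z\mathbf Z^\top\succeq(\nu T'/4)I$, and hence $\Sigma\succeq(\nu/64)I$. This gives \eqref{eq:goal}. When $\|G\|\le1$, the matrix $B$ is nilpotent, $\|B\|\le\sqrt2$, and
\[
\tr\Gamma\le p+3m2^J+\theta\le Vp. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The first claim follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:V}. For the second, use Theorem~\ref{thm:lower}(b) when its condition on $p$ holds. Otherwise $p\le CT\log T$, and we use Theorem~\ref{thm:lower}(a) with $\mu_j=V$ for $j\le p$. Then $\G_0=V^{\min(1,p/T)}\ge c\,\theta_*/\log T$.
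\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shock}]
Let the $\xi_t$ be i.i.d.\ standard normal, and let $\mathbf 1$ denote a vector of ones. In the model $X_t=\mathbf 1\xi_t+\epsilon_t$, the posterior variance of $\xi_t$ is $1/(p+1)$. This gives the bound $c/p$. It remains to prove the bound $c/\sqrt T$ when $p\ge4m$, where $m=\lceil\sqrt T\rceil$.

Take the cascade \eqref{eq:cascade} with layers in $\R^m$ and $J=\lfloor\log_2(p/(2m))\rfloor$. It occupies at most $p/2$ series, and $\nu=2^J-1$ lies in $[p/(8m),p/(2m)]$. Let the other $p'\ge p/2$ series be
\[
R_t=\mathbf 1(\xi_t+w^\top Z^J_{t-1})+\epsilon^R_t,\qquad w\text{ uniform on }\{\pm(mp)^{-1/2}\}^m .
\]
Then $\|B\|\le\sqrt2$ and $\tr\Gamma\le4p$. Reveal $Z$ and $\epsilon^R$. The remaining data are $y_t=w^\top Z^J_{t-1}+\xi_t$, $1-d\le t\le T$.

Let $\mathbf Z\in\R^{T\times m}$ have rows $(Z^J_{t-1})^\top$, $1\le t\le T$. With probability at least $1/2$, we have $\sigma_m(\mathbf Z)^2\ge T\nu/4$, and each of the $m$ regressors has sum of squares at most $4T\nu$ over the full sample. On this event, changing one sign of $w$ changes the law of $y$ by a Kullback--Leibler divergence of at most $8T\nu/(mp)\le4$. Assouad's lemma then gives Bayes risk $\E\|\widetilde w-w\|^2\ge c/p$ for every estimator $\widetilde w$.

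Given an estimator $\widetilde\Psi$, let $\widetilde\xi$ be the average of its $p'$ columns corresponding to $R_t$. Put $\widetilde w=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top(y-\widetilde\xi)$, using $t=1,\dots,T$. On the same event,
\[
\|\widetilde\Psi-\Psi\|_F^2\ge p'\|\widetilde\xi-\xi\|^2\ge p'(T\nu/4)\|\widetilde w-w\|^2 .
\]
So the Bayes risk in the stated loss is at least $c\nu/p\ge c/(8m)$.
\end{proof}

\section{Proofs for Lemmas.}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Put $y_t=X_t-BX_{t-1}-\epsilon_t$, $M=\Lambda^\top\bar B\Lambda$ and $Q=(I-\Pi)\bar B\Lambda$. By \eqref{eq:model},
\[
\Lambda^\top y_t=F_t=f_t-Mf_{t-1},\qquad (I-\Pi)y_t=-Qf_{t-1}.
\]
Write $\det(I-Mz)=\sum_{j=0}^Ka_jz^j$ and $\operatorname{adj}(I-Mz)=\sum_{j=0}^{K-1}A_jz^j$. Then $a_0=1$ and $|a_j|\le\binom Kjb^j$. Also $A_j=\sum_{i\le j}a_iM^{j-i}$, so $\|A_j\|\le2^Kb^j$. The identity $\operatorname{adj}(I-Mz)(I-Mz)=\det(I-Mz)I$ gives
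\[
\sum_{j=0}^Ka_jf_{t-1-j}=\sum_{j=1}^KA_{j-1}F_{t-j}.
\]
Multiplying by $-Q$, we obtain
\[
(I-\Pi)y_t=\sum_{j=1}^KD_jy_{t-j},\qquad D_j=-a_j(I-\Pi)-QA_{j-1}\Lambda^\top .
\]
Here $\delta:=\sum_j\|D_j\|\le K2^{K+1}b^K$. Adding $\Pi y_t=\Lambda F_t$ and substituting for $y$ yields
\[
X_t=\Lambda F_t+BX_{t-1}+\sum_{j=1}^KD_j(X_{t-j}-BX_{t-j-1})+\epsilon_t-\sum_{j=1}^KD_j\epsilon_{t-j}.
\]
This uses $K+1\le d$ lags, with $\|\tilde B\|\le b+(1+b)\delta$ and $\|\tilde{\mathbf E}\|/\tau\le1+\delta$. The sum of these two bounds is at most $3b(1+\delta)\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Write $\mathbf S=\mathbf L\operatorname{diag}(s_1,\dots,s_T)\mathbf L^\top$, with $\mathbf L$ unit lower triangular. Row $t$ of $\mathbf L^{-1}$ depends only on the leading $t\times t$ block of $\mathbf S$, which is $\mathcal F_{t-1}$-measurable. So row $t$ of $\mathbf L^{-1}\mathbf F$, denoted $e_t^\top$, equals $f_t^\top$ plus an $\mathcal F_{t-1}$-measurable vector. Moreover $\prod_ts_t=(T\widehat\G)^T$. For a unit vector $v$, the inequality of arithmetic and geometric means gives
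\[
\|\mathbf Mv\|^2=\sum_{t=1}^T\frac{(v^\top e_t)^2}{s_t}\ \ge\ \frac1{\widehat\G}\prod_{t=1}^T|v^\top e_t|^{2/T}.
\]
By \eqref{eq:strength}, the variable $v^\top e_t/\sqrt\theta$ has conditional density at most $1/2$. Hence
\[
\E\big[\,|v^\top e_t/\sqrt\theta|^{-1/2}\mid\mathcal F_{t-1}\big]\le\tfrac12\int_{-1}^1|x|^{-1/2}dx=2 .
\]
Put $\bar{\mathbf M}=(\widehat\G/\theta)^{1/2}\mathbf M$. Conditioning successively gives $\E\|\bar{\mathbf M}v\|^{-T/2}\le2^T$. Integrate over the uniform probability measure $dv$ on the sphere and apply Markov's inequality. With probability at least $1-e^{-T}$,
\[
\int\|\bar{\mathbf M}v\|^{-T/2}\,dv\le(2e)^T .
\]
Let $\varepsilon=3e^{-T/K}\le1$. The sphere is covered by at most $(3/\varepsilon)^K$ caps of radius $\varepsilon$, so each such cap has measure at least $e^{-T}$. On the cap around a minimizer of $\|\bar{\mathbf M}v\|$, we have $\|\bar{\mathbf M}v\|\le\sigma_K(\bar{\mathbf M})+\varepsilon\sigma_1(\bar{\mathbf M})$. Therefore
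\[
\big(\sigma_K(\bar{\mathbf M})+\varepsilon\sigma_1(\bar{\mathbf M})\big)^{-T/2}\le(2e^2)^T,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
We first reduce to one lag. Iterating \eqref{eq:model} forward from the oldest lag gives $\W=\X_dA+\mathbf E'+\mathbf Y$, where $\|A\|\le C$ and $\|\mathbf E'\|\le C\|\mathbf E\|$. The columns of $\mathbf Y$ are combinations of the $d$ lags of the $K$ factors, so $\operatorname{rank}(\mathbf Y)\le d^2$. On $\mathcal E$, Weyl's inequality gives
\[
\sigma_{j+d^2}(\W)\le C(\sigma_j(\X_d)+\tau),\qquad \sigma_1(\W)\le\sqrt d\,\tau e^{T/d^2}.
\]
Use the second bound for the $d^2$ largest singular values and the first for the rest. With $\widehat\Gamma=\X_d^\top\X_d/T$, we obtain for every $s'\ge\tau^2/T$,
\[
\widehat\G\,1_{\mathcal E}\le C\det\big(\X_d\X_d^\top/T+s'I_T\big)^{1/T}=Cs'\det\big(I_p+\widehat\Gamma/s'\big)^{1/T}.
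\]
Put $s=r+\tau^2/T$ and $a=1+T^{-1}\tr[(sI+\Gamma)^{-1}\widehat\Gamma]$, and take $s'=as$. Concavity of $\log\det$ gives
\[
\log\det\Big(I+\frac{\widehat\Gamma}{as}\Big)\le\log\det\Big(I+\frac\Gamma s\Big)+\frac1a\tr\big[(sI+\Gamma)^{-1}\widehat\Gamma\big]\le\sum_{j\le T}\log\Big(1+\frac{\mu_j}s\Big)+2T,
\]
where we used $\sum_{T<j\le p}\mu_j/s\le T$. So $\widehat\G\,1_{\mathcal E}\le Ca\prod_{j\le T}(\mu_j+s)^{1/T}$.

Since $\E\widehat\Gamma\preceq2\Gamma$, we have $\E a\le1+2T^{-1}\sum_{j\le p}\mu_j/(s+\mu_j)\le5$. Finally, $r\ge p/T-1$ gives $\tau^2/T\le15+5r$, and so $\mu_j+s\le16(\mu_j+r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
(i) The bound is trivial unless $4\kappa^2T'\le n$, which we assume. Multiply the data by $\Sigma^{-1/2}$ and diagonalize $\Sigma^{-1/2}C_f\Sigma^{-1/2}$, whose eigenvalues $\kappa_t$ lie in $[0,\kappa]$. The rows become independent, with law $N(0,I)$ under $Q_0$ and $N(0,I+\kappa_tvv^\top)$ under $Q_v$. For independent sign vectors $v,v'$, the chi-square divergence of the mixture from $Q_0$ satisfies
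\[
1+\chi^2=\E\prod_t\big(1-\kappa_t^2\langle v,v'\rangle^2\big)^{-1/2}\le\E\,e^{T'\kappa^2\langle v,v'\rangle^2}\le\Big(1-\frac{2\kappa^2T'}n\Big)^{-1/2}\le1+\frac{2\kappa^2T'}n .
\]
The second inequality holds because $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/n$. Total variation is at most $\frac12\sqrt{\chi^2}$.

(ii) By the Varshamov--Gilbert bound, there are at least $e^{(n-1)/8}$ vectors $\zeta\in\{\pm1\}^{n-1}$ at mutual Hamming distance at least $(n-1)/4$. Take the uniform prior on the vectors
\[
v=\big(\sqrt{1-a^2},\ a\zeta/\sqrt{n-1}\big),\qquad a^2=\min\{1/2,\ n/(100\kappa T')\}.
\]
Distinct vectors satisfy $\|vv^\top-v'v'^\top\|^2=1-\langle v,v'\rangle^2\ge a^2/2$. Conditioning on $\mathbf f$ shows that
\[
\mathrm{KL}(Q_v\,\|\,Q_{v'})\le\tfrac12\tr(\Sigma^{-1}C_f)\,\|v-v'\|^2\le2\kappa T'a^2\le n/50 .
\]
By Fano's inequality, the squared error is at least $a^2/8$ with probability at least $1/2$.
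\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
We use the following form of Bandeira et al.\ (2024, Theorem 2.5). Let $Y=\sum_i\gamma_iY_i$ be an $n\times n$ matrix with i.i.d.\ standard normal $\gamma_i$, and let $\Omega$ be symmetric and deterministic. Put $Y_{\rm free}=\sum_iY_i\otimes s_i$, where the $s_i$ are free semicircular variables. Let $\sigma^2=\max\{\|\E YY^\top\|,\|\E Y^\top Y\|\}$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Y$. For $t>(\sigma\mathsf v)^{1/2}(\log n)^{3/4}$, with probability at least $1-e^{-t^2/\mathsf v^2}$, the spectra of $YY^\top+\Omega$ and $Y_{\rm free}Y_{\rm free}^*+\Omega\otimes1$ are within Hausdorff distance
\[
C(\|Y_{\rm free}\|+\|\Omega\|^{1/2})\,t+Ct^2,
\]
where $C$ is universal.

Put $\Delta=\ell^{-4}$. Over distances at most $\Delta$, the function $g$ changes by a factor of at most $e^{\ell^{-2}}$. Let $h_k(x)=|1-\rho_ke^{ix}|^{-2}$, which is $\nu_k$ times the Poisson kernel. Each of the two columns of $\mathbf Z$ belonging to oscillator $k$ has covariance
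\[
C_k=\Toe\big(\tfrac12h_k(\cdot-\omega_k)+\tfrac12h_k(\cdot+\omega_k)\big),
\]
and their cross-covariance matrix is antisymmetric. Define
\[
S=2\ell^6I+\frac{\E\mathbf Z\mathbf Z^\top}{2N},\qquad Y=\frac{S^{-1/2}\mathbf Z}{\sqrt{2N}},\qquad \Omega=2\ell^6S^{-1},
\]
and pad $Y$ with zero columns to make it square. Then $\Omega+\E YY^\top=I$.

\emph{Step 1: the mean.} We have $\E\mathbf Z\mathbf Z^\top/(2N)=\Toe(\bar g)$, where $\bar g(\omega)=(2N)^{-1}\sum_{k,\pm}h_k(\omega\pm\omega_k)$ and $k$ runs over the active indices. The points $\pm\omega_k$, $1\le k\le N$, form a grid of mesh $\pi/N$ on the circle. Suppose $g(\omega)\ge2$. Then all grid points within $\Delta$ of $\omega$ are active. For these, $h_k(x)\ge(s^2+x^2)^{-1}$, where $s=e^{\ell^{-2}}/(2g(\omega))$. Comparing the sum with an integral,
\[
\bar g(\omega)\ge\frac1{2\pi}\int_{-\Delta}^\Delta\frac{dx}{s^2+x^2}-\frac1{Ns^2}\ge\frac1{2s}-\frac1\Delta-\frac{4g(\omega)^2}N\ge(1-2\ell^{-2})g(\omega)-\ell^4 .
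\]
The last step uses $g\le T/\ell^{12}$. The resulting bound is trivial when $g(\omega)<2$. Hence
\begin{equation}\label{eq:S}
S\succeq(1-2\ell^{-2})\,\Toe(g+\ell^6).
\end{equation}

\emph{Step 2: the leverages.} The matrix $\E Y^\top Y$ is diagonal, and its nonzero entries are $\tr(S^{-1}C_k)/(2N)$. Let $q=1/(g+\ell^6)$. The block matrix with diagonal blocks $\Toe(1/q),\Toe(q)$ and off-diagonal blocks $I$ is positive semidefinite. Taking a Schur complement gives $\Toe(1/q)^{-1}\preceq\Toe(q)$. Expanding in Fourier coefficients,
\[
\tr(\Toe(q)C_k)=T'\nu_k\,\E\,q(\omega_k+\xi+\xi'),
\]
where $\xi$ and $\xi'$ are independent and follow the Poisson kernel with parameter $\rho_k$ and the Fej\'er kernel of order $T'$. On $[-\pi,\pi]$ both densities are at most $C/(g_kx^2)$, so $\PP(|\xi+\xi'|>\Delta)\le C\ell^4/g_k$. When $|\xi+\xi'|\le\Delta$, we have $\nu_kq(\omega_k+\xi+\xi')\le e^{\ell^{-2}}$. Otherwise we use $q\le\ell^{-6}$. Thus $\nu_k\E\,q(\omega_k+\xi+\xi')\le1+C\ell^{-2}$, and \eqref{eq:S} gives
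\begin{equation}\label{eq:lev}
\|\E Y^\top Y\|\le\frac{T'}{2N}(1+C\ell^{-2})\le1-\frac1{2\ell}.
\end{equation}

\emph{Step 3: the covariance.} The oscillators are independent and have two columns each. By \eqref{eq:S},
\[
\mathsf v^2\le\frac1N\max_k\|S^{-1/2}C_kS^{-1/2}\|\le\frac CT\max_k\sup_\omega\frac{h_k(\omega-\omega_k)}{g(\omega)+\ell^6}.
\]
Within distance $\Delta$ of $\omega_k$, the ratio is at most $8g_k\le8T/\ell^{12}$, because $h_k\le4g_k^2$. Elsewhere it is at most $C\ell^2$, because $h_k(x)\le C/x^2$ on $[-\pi,\pi]$. So $\mathsf v^2\le C\ell^{-12}$.

\emph{Step 4: the free model.} Following Bandeira et al.\ (2023), realize $s_i=l_i+l_i^*$ with creation operators satisfying $l_i^*l_j=\delta_{ij}1$. Then $Y_{\rm free}^*=P+Q$, where $P=\sum_iY_i^\top\otimes l_i$ and $Q=\sum_iY_i^\top\otimes l_i^*$ satisfy
\[
P^*P=\E YY^\top\otimes1,\qquad QQ^*=\E Y^\top Y\otimes1 .
\]
In particular $\|Y_{\rm free}\|\le2$. For a unit vector $u$, the pair $((\Omega^{1/2}\otimes1)u,\ Pu)$ has norm one, while \eqref{eq:lev} gives $\|Qu\|\le1-1/(4\ell)$. By the triangle inequality,
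\[
\Omega\otimes1+Y_{\rm free}Y_{\rm free}^*\succeq\frac1{16\ell^2}.
\]
We have $\sigma\le1$, $\|\Omega\|\le1$ and $(\sigma\mathsf v)^{1/2}(\log T')^{3/4}\le C\ell^{-9/4}$. Apply the quoted theorem with $t=\ell^{-17/8}$. With probability at least $1-1/T$, it gives $\Omega+YY^\top\succeq I/(32\ell^2)$. Equivalently,
\[
2\ell^6I+\mathbf Z\mathbf Z^\top/(2N)\succeq S/(32\ell^2).
\]
Divide by $2\ell^6$ and use \eqref{eq:S} to conclude.
\end{proof}

\end{document}
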